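\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\chop}{{}^{\frown}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rel}[2]{\langle #1,#2\rangle}
\newcommand{\amb}{\mathit{amb}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\State}{\mathit{State}}
\newcommand{\ctr}{\mathord{\bullet}}
\newcommand{\mk}{\mathord{\triangleright}}
\newcommand{\wild}{\mathord{?}}

\begin{document}

\title{Inherent Ambiguity of Trace Formulas\\ and Boolean Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Trace logics specify recursive programs by means of least fixed points and
the chop operator. Chop does not distribute over conjunction, because a trace
may be cut in several places. We ask whether every specification can be
rewritten so that each chop cuts each trace in at most one place, and show
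that it cannot. We give a conjunction-free formula such that every equivalent
formula, even one using conjunction and negation of closed subformulas, has a
chop with at least $n^\delta$ cuts in some trace of length at most $n$, for
all large $n$. The exponent $\delta>0$ depends on the equivalent formula. The
same bound holds for Boolean grammars in binary normal form. In particular, a
concatenation of two linear context-free languages has no unambiguous Boolean
grammar. This solves the inherent ambiguity problem posed by Okhotin in 2007.
The proof finds a region of the parsing table that is almost determined by a
short communication protocol, and then applies an entropy bound.
\end{abstract}

\section{Introduction}

The trace logic of Gurov and H\"ahnle \cite{GH24} specifies whole executions
of recursive programs. Sequential composition is expressed by \emph{chop}: a
trace satisfies $\Phi\chop\Psi$ if it can be cut into a trace of $\Phi$
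followed by a trace of $\Psi$. When $\Phi$ describes a deterministic program,
the cut is unique. When $\Phi$ is a specification, there may be many cuts.

The difference matters in proofs. Heidler and H\"ahnle \cite{HH25} give a
sequent calculus for implication between trace formulas, and they show that
the following natural rule is unsound:
\[
\texttt{CH-$\land$R}\quad
\frac{\Gamma\vdash\Psi_1\chop\Psi_3,\Delta\qquad
      \Gamma\vdash\Psi_2\chop\Psi_3,\Delta}
     {\Gamma\vdash(\Psi_1\land\Psi_2)\chop\Psi_3,\Delta}
\]
The premises may cut the same trace in different places. The rule becomes
sound when the cut is unique. For another difficulty with chop, the
misalignment of recursion variables, their remedy is to read a fixed point
formula as a grammar and replace it with a more convenient one. This suggests
a question: can every trace formula be replaced with an equivalent one whose
chops are all \emph{unambiguous}?

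Classical results on inherent ambiguity do not answer this, because the
replacement may use conjunction inside fixed points. The corresponding
grammars are Okhotin's \emph{conjunctive grammars} \cite{Okh01} and, with
negation, his \emph{Boolean grammars} \cite{Okh04}. Unambiguous Boolean
grammars can be parsed in quadratic time \cite{Okh08}. Whether every Boolean
grammar has an unambiguous equivalent is one of the nine problems in
\cite{Okh07}, and to our knowledge it has remained open. A positive answer
would have given quadratic-time recognition of all context-free languages.

We answer both questions negatively. Our example is a context-free language
$L$, defined by a trace formula with a single ambiguous chop. Every trace
formula for $L$, and every Boolean grammar for $L$ in binary normal form, has
ambiguity at least $n^\delta$, where $\delta>0$ depends on the formula or
grammar. No complexity-theoretic assumption is needed.

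The difficulty is that a conjunctive derivation may inspect quadratically
many overlapping factors of a word, and some of them miss only one letter.
We therefore study many factors at once:
\begin{enumerate}
\item The middle of a word is used to prescribe a separate Boolean function
  for each factor in a large square of the parsing table
  (Section~\ref{sec:language}).
\item If ambiguity is low, a short communication protocol decides which
  chops have a cut close to the middle. Such a protocol leaves a constant
  amount of entropy in each of our functions, on average
  (Section~\ref{sec:rect}).
\item A successful chop needs only \emph{one} cut. Hence, among many
  distance scales, one is rarely needed. At that scale, the protocol and a
  little extra information determine an entire window of the table. Our
  functions are hard at all scales simultaneously, which gives a
  contradiction (Section~\ref{sec:proof}).
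\end{enumerate}

Section~\ref{sec:logic} defines formulas, grammars and their ambiguity, and
Section~\ref{sec:systems} gives a common abstraction of them. The lower bound
is proved in Section~\ref{sec:bound} and applied in Section~\ref{sec:cons}.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl}
states what remains open. Auxiliary proofs are in the appendices.

\section{Trace Formulas and Boolean Grammars}
\label{sec:logic}

\subsection{Trace Formulas}

A \emph{trace} is a nonempty finite sequence of states. Its \emph{length} is
the number of its states. Traces over a finite set of states are also called
\emph{words}.

\begin{definition}[Chop Point]
Let $U,V$ be sets of traces. A \emph{chop point} of $(U,V)$ in
$s_1\cdots s_n$ is a position $k$ with $s_1\cdots s_k\in U$ and
$s_k\cdots s_n\in V$. It is \emph{inner} if $1<k<n$. The set $U\chop V$
consists of the traces that have a chop point of $(U,V)$. The pair is
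\emph{unambiguous} if no trace has more than one.
\end{definition}

\begin{definition}[Trace Formula]
Trace formulas are generated by
\[
\Phi::=p\mid R\mid\Phi\land\Phi\mid\Phi\lor\Phi\mid\Phi\chop\Phi
\mid X\mid\mu X.\Phi\mid\neg\Phi\enspace,
\]
where $\neg$ is applied to closed formulas only. A state predicate $p$
denotes all traces whose first state satisfies $p$. A binary relation $R$
denotes the traces $s\,s'$ with $(s,s')\in R$. The connectives denote
intersection, union, chop, least fixed point and complement in $\State^+$.
We write $\sem{\Phi}$ for the set denoted by a closed formula $\Phi$.
\end{definition}

Without negation, this is the logic of \cite{GH24,HH25}. Admitting negation
only strengthens our lower bound.

The \emph{closure} $\cl(\Phi)$ of a closed formula is the least set that
contains $\Phi$ and is closed under taking operands of
$\land,\lor,\chop,\neg$ and under unfolding $\mu X.\Psi$ to
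$\Psi[\mu X.\Psi/X]$. As in the modal $\mu$-calculus \cite{Koz83}, it is a
finite set of closed formulas.

\begin{definition}[Ambiguity of a Formula]
For closed $\Phi$, let $\amb_\Phi(n)$ be the least $a\geq1$ such that, for
each $\Psi_1\chop\Psi_2\in\cl(\Phi)$, the pair $(\sem{\Psi_1},\sem{\Psi_2})$
has at most $a$ chop points in every trace of length at most $n$. The formula
is \emph{unambiguous} if $\amb_\Phi(n)=1$ for all $n$.
\end{definition}

The definition places no restriction on disjunctions, whose operands may
overlap.

\begin{example}
The chop in $\mathit{true}\chop\Psi$ is usually ambiguous. If $R$ is the total
relation, the formula is equivalent to $\mu X.(\Psi\lor R\chop X)$, which is
unambiguous whenever $\Psi$ is. Indeed, a chop with a relation as an operand
is always unambiguous.
\end{example}

\begin{proposition}[Distributivity of Unambiguous Chop]
\label{prop:dist}
A pair $(U,V)$ is unambiguous iff
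$(U_1\cap U_2)\chop V=(U_1\chop V)\cap(U_2\chop V)$ for all
$U_1,U_2\subseteq U$.
\end{proposition}

\begin{proof}
The inclusion from left to right always holds. If the pair is unambiguous,
the two chop points of a trace in the right-hand side coincide, which gives
the converse. If $s_1\cdots s_n$ has chop points $k\neq k'$, then
$U_1=\{s_1\cdots s_k\}$ and $U_2=\{s_1\cdots s_{k'}\}$ violate the
equation.\qed
\end{proof}

Thus \texttt{CH-$\land$R} is sound for closed formulas whenever
$(\sem{\Psi_1\lor\Psi_2},\sem{\Psi_3})$ is unambiguous. The condition is the
analogue of precision in separation logic \cite{OYR04}.

\subsection{Boolean Grammars}

\begin{definition}[Binary Normal Form]
A \emph{Boolean grammar in binary normal form} has finitely many rules of the
forms $A\to e$, for a letter $e$, and
\[
A\to B_1C_1\,\&\cdots\&\,B_kC_k\,\&\,\neg B_{k+1}C_{k+1}\,\&\cdots\&\,
\neg B_mC_m\qquad(1\leq k\leq m)\enspace.
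\]
The languages $L_A$ of nonempty words are defined by induction on length.
The first rule puts $e$ into $L_A$. The second puts a word into $L_A$ if it
lies in $L_{B_i}L_{C_i}$ for all $i\leq k$ and for no $i>k$. The grammar
generates the language of its start symbol.

The \emph{ambiguity} $\amb_G(n)$ is the least $a\geq1$ such that, for each
$BC$ occurring in a rule, every word of length at most $n$ has at most $a$
factorizations $uv$ with $u\in L_B$ and $v\in L_C$.
\end{definition}

The empty word plays no role in this paper and is disregarded. General
Boolean grammars allow arbitrary strings of symbols in place of $B_iC_i$.
Those without negation are called \emph{conjunctive}, and they include the
context-free grammars. A grammar is \emph{unambiguous} if each of its
concatenations factorizes every word in at most one way, and different rules
for a nonterminal generate disjoint languages.

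\begin{theorem}[Okhotin \cite{Okh08}]
\label{th:okhotin}
Every unambiguous Boolean grammar has an equivalent unambiguous grammar $G$
in binary normal form; in particular, $\amb_G(n)=1$ for all $n$. Every linear
context-free language has an unambiguous conjunctive grammar.
\end{theorem}

\section{Chop Systems}
\label{sec:systems}

We use only one property of formulas and grammars: to classify a word, it
suffices to know its end letters and which chops succeed inside it.

\begin{definition}[Chop System]
Let $\mathcal F$ be a finite family of sets of nonempty words over a finite
alphabet, and let $\Pi\subseteq\mathcal F\times\mathcal F$. The \emph{type}
of a word $z$ is $\{U\in\mathcal F\mid z\in U\}$. A pair in $\Pi$ is
\emph{active} in $z$ if it has an inner chop point in $z$.

We call $(\mathcal F,\Pi)$ a \emph{chop system} if the type of a word of
length at least $3$ is determined by its first letter, its last letter and its
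set of active pairs. The system \emph{defines} each member of $\mathcal F$.
Its \emph{ambiguity} $\amb(n)$ is the least $a\geq1$ such that no pair in
$\Pi$ has more than $a$ inner chop points in a word of length at most $n$.
\end{definition}

\begin{lemma}[Construction of Chop Systems]
\label{lem:systems}
\begin{enumerate}
\item For a closed formula $\Phi$ and a finite set $\Sigma$ of states, a chop
  system of ambiguity at most $\amb_\Phi$ defines $\sem{\Phi}\cap\Sigma^+$.
\item For a Boolean grammar $G$ in binary normal form, a chop system of
  ambiguity at most $\amb_G$ defines the language of $G$.
\item If a chop system of ambiguity $\amb(n)$ defines $U$, and $w$ is a word,
  then a chop system of ambiguity at most $\amb(n+|w|)$ defines the set of
  nonempty words $z$ with $wz\in U$.
\end{enumerate}
\end{lemma}

\noindent Appendix~\ref{app:systems} contains the proof.

\section{A Lower Bound on Ambiguity}
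\label{sec:bound}

\subsection{The Language}
\label{sec:language}

Fix five distinct states and name them $\Sigma=\{0,1,\wild,\#,\ctr\}$. For
$e,e'\in\{0,1,\wild\}$, write $e\sim e'$ if $\{e,e'\}\neq\{0,1\}$. Thus
$\wild$ is a wildcard.

\begin{definition}[Two-Sided Matching]
Let $L=P\ctr P$, where
\[
P=\{\,e_k\cdots e_1\,\#\,w\,\#\,e'_1\cdots e'_k\mid
k\geq0,\ w\in\Sigma^*,\ e_i\sim e'_i\text{ for all }i\,\}\enspace.
\]
An \emph{entry} is a word $\#\alpha\ctr\beta\#$ with
$\alpha,\beta\in\{0,1,\wild\}^+$. A word is \emph{well-formed} if it is
$u\#E\#v$, where $u,v\in\{0,1\}^+$ and $E$ is a nonempty sequence of entries.
\end{definition}

The language $P$ is linear context-free, so $L$ is context-free. To express it
in trace logic, write $\rel{A}{B}$ for the relation $A\times B$, omitting
braces around singletons, and put
\begin{align*}
\Psi_\# &\equiv \rel{\#}{\#}\lor\rel{\#}{\Sigma}\chop
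   \mu Y.\bigl(\rel{\Sigma}{\#}\lor\rel{\Sigma}{\Sigma}\chop Y\bigr)\enspace,\\
\Psi_P &\equiv \mu X.\Bigl(\Psi_\#\lor\bigvee_{e\sim e'}
   \rel{e}{\Sigma}\chop\bigl(X\chop\rel{\Sigma}{e'}\bigr)\Bigr)\enspace,\\
\Psi_L &\equiv \bigl(\Psi_P\chop\rel{\Sigma}{\ctr}\bigr)\chop
   \bigl(\rel{\ctr}{\Sigma}\chop\Psi_P\bigr)\enspace.
\end{align*}
These formulas denote $\#\Sigma^*\#$, $P$ and $L$, respectively. Every chop
in $\Psi_L$ except the outermost has a relation as an operand.

\begin{example}
The well-formed word $x_2x_1\,\#\,\#01\ctr\wild\#\,\#\,y_1$ belongs to $L$
iff $x_1=0$ and $x_2=1$. Its entry acts as the term $\neg x_1\land x_2$.
Further entries would add further disjuncts.
\end{example}

\begin{theorem}[Ambiguity Lower Bound]
\label{th:main}
Let $(\mathcal F,\Pi)$ be a chop system over an alphabet containing $\Sigma$.
Suppose it defines a language that agrees with $L$ on all well-formed words.
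Then there is $\delta>0$, depending only on $|\Pi|$, such that
$\amb(n)\geq n^\delta$ for all sufficiently large $n$.
\end{theorem}

The rest of this section proves the theorem. All intervals are sets of
integers.

\begin{lemma}[Programming the Table]
\label{lem:encode}
Let $T,m\geq1$. For each $(i,j)\in(T,2T]^2$, let $f_{ij}$ be a disjunction of
between $1$ and $m$ consistent conjunctions of literals over
$x_1,\dots,x_i,y_1,\dots,y_j$. There is a word $W$ such that, for all
$x,y\in\{0,1\}^{2T}$ and all these $(i,j)$, the word
\[
z_{ij}=x_i\cdots x_1\,W\,y_1\cdots y_j
\]
is well-formed, has length at most $13mT^3$, and lies in $L$ iff
$f_{ij}(x,y)=1$.
\end{lemma}

\begin{proof}
For each term of each $f_{ij}$, form the entry
$\#\alpha_1\cdots\alpha_i\,\ctr\,\beta_j\cdots\beta_1\#$. Here $\alpha_k$ is
the value that the term requires of $x_k$, or $\wild$ if $x_k$ does not
occur, and $\beta_k$ is defined likewise from $y_k$. Let $W$ be the
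concatenation of all entries, with a further $\#$ at each end. Then
$|z_{ij}|\leq4T+2+mT^2(4T+3)\leq13mT^3$.

A factorization of $z_{ij}$ according to $P\ctr P$ uses the letter $\ctr$ of
some entry $\#\alpha\ctr\beta\#$. The left factor is
$x_i\cdots x_1\#\cdots\#\alpha$. It lies in $P$ iff $|\alpha|=i$ and
$x_k\sim\alpha_k$ for all $k$. Symmetrically, the right factor lies in $P$
iff $|\beta|=j$ and $y_k\sim\beta_k$ for all $k$. Both conditions hold
exactly when the entry represents a true term of $f_{ij}$.\qed
\end{proof}

\subsection{Rectangles and Entropy}
\label{sec:rect}

A \emph{rectangle} in a finite product $\mathcal X\times\mathcal Y$ is a
subset of the form $\mathcal X'\times\mathcal Y'$. We measure entropy $H$
with natural logarithms and write $h(p)=-p\ln p-(1-p)\ln(1-p)$.

The first lemma is a weak form of a known result on nondeterministic
communication with few witnesses \cite{Yan91,KNSW94}.

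\begin{lemma}[Bounded Overlap]
\label{lem:overlap}
There is an absolute constant $\gamma>0$ with the following property. Let
$n\geq2$, and let $E\subseteq\mathcal X\times\mathcal Y$ be the union of a
family of at most $n$ rectangles that covers each point at most $a$ times.
Then $\mathcal X\times\mathcal Y$ has a partition into at most
$\exp(\gamma a^3\ln^2n)$ rectangles, each contained in $E$ or disjoint from
$E$.
\end{lemma}

The second lemma says that a partition with few parts cannot come close to
deciding many independent instances of the question whether two vectors agree
in some coordinate.

\begin{lemma}[Residual Entropy]
\label{lem:entropy}
Let $Q$ be a set of size $q\geq2$. Let $\mathbf x,\mathbf y$ be independent
random elements of finite sets $\mathcal X,\mathcal Y$. Let
$(A_1,\dots,A_N)$ be a function of $\mathbf x$ and $(B_1,\dots,B_N)$ a
function of $\mathbf y$, each uniformly distributed on $(Q^q)^N$. Let
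$F_\nu\in\{0,1\}$ indicate whether $A_\nu$ and $B_\nu$ agree in some
coordinate.

Partition $\mathcal X\times\mathcal Y$ into at most $\exp(N\kappa)$
rectangles, and let $\rho$ be the part containing $(\mathbf x,\mathbf y)$.
Then
\[
H(F_1,\dots,F_N\mid\rho)\geq N\Bigl(\tfrac14-\sqrt{\kappa/q}\Bigr)\enspace.
\]
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:rect}.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Let $c=|\Pi|$. We may assume $c\geq1$, by adding $\emptyset$ to $\mathcal F$
and $(\emptyset,\emptyset)$ to $\Pi$ if necessary. Fix an integer $K\geq4$
such that
\begin{equation}
\label{eq:K}
c\cdot h(2/K)\leq1/8\enspace.
\end{equation}
Let $q=2^b\geq2K$ and $Q=\{0,1\}^b$. For the \emph{scales}
$\ell=1,\dots,K$, define
\[
t_1=q\enspace,\qquad t_{\ell+1}=t_\ell^6\enspace,\qquad
D_\ell=t_\ell^4\enspace,
\]
and put $T=t_{K+1}=q^{6^K}$. Each $t_\ell$ divides $T$, and
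\begin{equation}
\label{eq:scales}
t_\ell^2\,qb\leq D_\ell\enspace,\qquad
3D_\ell\leq t_{\ell+1}/q\enspace.
\end{equation}
Let $x,y\in\{0,1\}^{2T}$ be independent and uniformly distributed.

\paragraph{Windows and Private Bits.}
A \emph{cell} is a pair $(i,j)\in(T,2T]^2$. An \emph{$\ell$-window} is a
square
\[
(i_0,i_0+t_\ell]\times(j_0,j_0+t_\ell]\enspace,
\]
where $i_0,j_0\in[T,2T)$ are multiples of $t_\ell$. For each $\ell$, these
windows partition the cells. The \emph{private bits} of the window are
\[
x_k\text{ for }k\in(i_0-2D_\ell,\,i_0-D_\ell]\quad\text{and}\quad
y_k\text{ for }k\in(j_0-2D_\ell,\,j_0-D_\ell]\enspace.
\]
These indices are positive by \eqref{eq:scales}. If $(i,j)$ lies in the
window and $x_k$ is private, then $D_\ell<i-k<3D_\ell$, and likewise for
$y$. These ranges are disjoint for different scales. Hence:
\begin{quote}
$(*)$\quad The $K$ windows containing a given cell have pairwise disjoint
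sets of private bits.
\end{quote}

\paragraph{The Functions.}
In each $\ell$-window, assign to every cell $qb$ private bits of $x$ and $qb$
private bits of $y$, so that different cells of that window receive disjoint
sets. There are enough bits by \eqref{eq:scales}. Read the bits assigned to
$(i,j)$ as vectors $A^\ell_{ij},B^\ell_{ij}\in Q^q$. Using bitwise exclusive
or, put
\[
A_{ij}=A^1_{ij}\oplus\dots\oplus A^K_{ij}\enspace,\qquad
B_{ij}=B^1_{ij}\oplus\dots\oplus B^K_{ij}\enspace.
\]
Let $f_{ij}(x,y)=1$ iff $A_{ij}$ and $B_{ij}$ agree in one of their $q$
coordinates.

By $(*)$, agreement in a given coordinate is a condition on $2Kb$ distinct
bits, with $q^{2K-1}$ satisfying assignments. So $f_{ij}$ is a disjunction of
$m=q^{2K}$ terms over $x_1,\dots,x_i,y_1,\dots,y_j$. Let $z_{ij}$ be the
words given by Lemma~\ref{lem:encode}. Their middle part $W$ does not depend
on $x,y$, and their length is at most
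\[
n=q^r\enspace,\qquad\text{where }r=2K+3\cdot6^K+2\enspace.
\]
By the hypothesis of the theorem, the type of $z_{ij}$ determines
$f_{ij}(x,y)$.

\paragraph{Choosing a Window.}
Let $(i,j)$ lie in the $\ell$-window with corner $(i_0,j_0)$. At scale
$\ell$, we call a position of $z_{ij}$
\begin{itemize}
\item \emph{outer} if it holds some $x_k$ with $k>i_0$, or some $y_k$ with
  $k>j_0$;
\item \emph{critical} if it holds some $x_k$ with $i_0-2D_\ell<k\leq i_0$, or
  some $y_k$ with $j_0-2D_\ell<k\leq j_0$;
\item \emph{central} otherwise.
\end{itemize}
For $\pi\in\Pi$, call the triple $(i,j,\pi)$ \emph{$\ell$-critical} if $\pi$
is active in $z_{ij}$ and its leftmost inner chop point is critical at scale
$\ell$.

We count critical triples for fixed $x,y$. Call a cell
\emph{$\ell$-marginal} if $i-i_0\leq t_\ell/q$ or $j-j_0\leq t_\ell/q$. At
most a fraction $2/q$ of the cells are $\ell$-marginal. Suppose that
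$(i,j,\pi)$ is $\ell$-critical and $(i,j)$ is not $\ell$-marginal. Let
$d=i-k$ if the leftmost inner chop point holds $x_k$, and $d=j-k$ if it holds
$y_k$. Then
\[
t_\ell/q<d<3D_\ell\enspace.
\]
The number $d$ does not depend on $\ell$. By \eqref{eq:scales}, it satisfies
these inequalities for at most one scale. Therefore
\[
\sum_{\ell=1}^K\bigl|\{\ell\text{-critical triples}\}\bigr|
\leq cT^2+K\cdot\frac2q\cdot cT^2\leq2cT^2\enspace.
\]

Take expectations and average over scales and windows. We obtain a scale
$\ell$ and an $\ell$-window, with $N=t_\ell^2$ cells, in which the expected
number of $\ell$-critical triples is at most $2cN/K$. Fix this window. Let
$Z\in\{0,1\}^{cN}$ indicate which of its triples are $\ell$-critical. Entropy
is subadditive, and $h$ is concave and increases on the reals from $0$ to
$1/2$. With \eqref{eq:K}, this gives
\begin{equation}
\label{eq:Z}
H(Z)\leq cN\cdot h(2/K)\leq N/8\enspace.
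\end{equation}

\paragraph{Central Chop Points.}
Let $\mathbf x$ and $\mathbf y$ be the private bits of the window in $x$ and
in $y$. Let $O$ consist of all other bits of $x$ and $y$, and fix a value of
$O$.

Consider a cell $(i,j)$ of the window, a pair $\pi=(U,V)\in\Pi$, and a
central position of $z_{ij}$. Every central position is inner. The prefix
ending there contains no bit of $\mathbf y$, and the suffix starting there
contains no bit of $\mathbf x$. So the values of $(\mathbf x,\mathbf y)$ for
which this position is a chop point of $\pi$ form a rectangle. As the central
position varies, we get at most $n$ rectangles, which cover each point at
most $\amb(n)$ times.

Apply Lemma~\ref{lem:overlap} to each of the $cN$ triples and take the common
refinement of the resulting partitions. It consists of at most
$\exp(N\kappa)$ rectangles, where
\[
\kappa=c\,\gamma\,\amb(n)^3\ln^2n\enspace.
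\]
Choose such a partition for every value of $O$, and let $\rho$ be the part
containing $(\mathbf x,\mathbf y)$. Then $(O,\rho)$ determines which triples
of the window have a central chop point.

\paragraph{Reconstructing the Window.}
We claim that $(O,\rho,Z)$ determines the type of $z_{ij}$ for every cell of
the window. The proof is by induction on $i+j$. The end letters $x_i,y_j$ are
part of $O$, so it suffices to determine the active pairs. A pair $\pi$ is
active in $z_{ij}$ iff at least one of the following holds:
\begin{enumerate}
\item it has a central chop point;
\item the triple $(i,j,\pi)$ is $\ell$-critical;
\item it has an inner chop point at an outer position.
\end{enumerate}
Indeed, each condition provides an inner chop point, and the leftmost inner
chop point, if there is one, establishes one of the conditions.

The first condition is determined by $(O,\rho)$ and the second by $Z$. For
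the third, consider the position of $x_k$ with $i_0<k<i$. The prefix ending
there is $x_i\cdots x_k$, which is determined by $O$. The suffix starting
there is $z_{kj}$, whose type is known by induction. At the position of $y_k$
with $j_0<k<j$, the two pieces are $z_{ik}$ and $y_k\cdots y_j$, and the same
argument applies. This proves the claim.

Let $F$ be the vector of the $N$ values $f_{ij}(x,y)$ in the window. The
claim and \eqref{eq:Z} yield
\begin{equation}
\label{eq:upper}
H(F\mid O,\rho)\leq H(Z)\leq N/8\enspace.
\end{equation}

\paragraph{The Entropy Bound.}
Again fix a value of $O$. By $(*)$, for every cell of the window the vectors
$A^{\ell'}_{ij}$ and $B^{\ell'}_{ij}$ with $\ell'\neq\ell$ are now constant.
The vectors $A^\ell_{ij}$ use disjoint sets of bits of $\mathbf x$. Hence the
family of all $A_{ij}$ in the window is a function of $\mathbf x$ and is
uniform on $(Q^q)^N$. The same holds for the $B_{ij}$ and $\mathbf y$.
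Applying Lemma~\ref{lem:entropy} and averaging over $O$, we get
\[
H(F\mid O,\rho)\geq N\Bigl(\tfrac14-\sqrt{\kappa/q}\Bigr)\enspace.
\]
Together with \eqref{eq:upper}, this forces $\kappa\geq q/64$, that is,
\[
\amb(q^r)^3\geq\frac{q}{64\,c\,\gamma\,r^2\ln^2q}\enspace.
\]
The numbers $c,\gamma,r$ do not depend on $q$. So $\amb(q^r)\geq q^{1/4}$ for
all sufficiently large powers of two $q$.

Finally, given any sufficiently large $n$, choose a power of two $q$ with
$q^r\leq n<(2q)^r$. Since $\amb$ is nondecreasing,
$\amb(n)\geq(n^{1/r}/2)^{1/4}\geq n^{1/(5r)}$. The theorem follows with
$\delta=1/(5r)$.\qed

\section{Consequences}
\label{sec:cons}

\subsection{Inherent Ambiguity}

\begin{theorem}[Inherent Ambiguity of Trace Formulas]
\label{th:formulas}
Let $\Phi$ be a closed trace formula with $\sem{\Phi}\cap\Sigma^+=L$. There is
$\delta>0$ such that $\amb_\Phi(n)\geq n^\delta$ for all sufficiently large
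$n$. In particular, no unambiguous formula is equivalent to $\Psi_L$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:systems}(1) with Theorem~\ref{th:main}.\qed
\end{proof}

\begin{theorem}[Inherent Ambiguity of Boolean Grammars]
\label{th:grammars}
Let $G$ be a Boolean grammar for $L$ in binary normal form. There is
$\delta>0$ such that $\amb_G(n)\geq n^\delta$ for all sufficiently large $n$.
The context-free language $L$ has no unambiguous Boolean grammar, in normal
form or otherwise.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:systems}(2) with Theorem~\ref{th:main}. The last
statement follows from Theorem~\ref{th:okhotin}.\qed
\end{proof}

Thus unambiguity strictly reduces the expressive power of both conjunctive
and Boolean grammars.

\subsection{Closure Properties and Decidability}

\begin{corollary}[Non-Closure]
Neither the unambiguous conjunctive languages nor the unambiguous Boolean
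languages are closed under concatenation. Neither family is closed under
Kleene star.
\end{corollary}

\begin{proof}
Both families contain the linear context-free languages $P\ctr$ and $P$, by
Theorem~\ref{th:okhotin}. Neither contains their concatenation $L$.

For star, take a new letter $\mk$ and the linear context-free language
$M=\mk P\ctr\cup P$. For $z\in\Sigma^+$, we have $\mk z\in M^*$ iff
$z\in P\ctr P^*$. We show that $P\ctr P^*$ agrees with $L$ on well-formed
words. It contains $L$. Conversely, consider a factorization of a well-formed
word according to $P\ctr P^*$, and the first factor from $P$ after the chosen
letter $\ctr$. This factor begins with a letter of $\{0,1,\wild\}$, so it
ends with $\#v$ for some $v\in\{0,1,\wild\}^+$. In a well-formed word, no
further $\#$ occurs after such a $v$ before the next $\ctr$ or the end of the
word. So no further factor from $P$ can follow, and the word is in $L$.

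By Theorem~\ref{th:okhotin} and Lemma~\ref{lem:systems}(2,3), an unambiguous
Boolean grammar for $M^*$ would now contradict Theorem~\ref{th:main}.\qed
\end{proof}

\begin{corollary}[The Hardest Context-Free Language]
Greibach's hardest context-free language has no unambiguous Boolean grammar.
\end{corollary}

\begin{proof}
Up to the empty word, every context-free language is an inverse homomorphic
image of that language \cite{Gre73}. The unambiguous Boolean languages are
closed under inverse gsm mappings, which include inverse homomorphisms
\cite{LO10}. Apply Theorem~\ref{th:grammars}.\qed
\end{proof}

A standard reduction, due to Greibach \cite{Gre68}, shows that a prover
cannot even recognize the specifications whose ambiguity is removable.

\begin{corollary}[Undecidability]
It is undecidable whether a closed trace formula without conjunction and
negation has an unambiguous equivalent, even if all its atoms are relations on
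a fixed set of six states. It is also undecidable whether the language of a
context-free grammar has an unambiguous Boolean grammar.
\end{corollary}

\begin{proof}
Let $\Sigma'=\Sigma\cup\{\mk\}$ and $\Omega=\{0,1\}$. Given a context-free
grammar for a language $J\subseteq\Omega^*$, form the context-free language
\[
L_J=\Omega^*\mk L\ \cup\ J\mk\Sigma\Sigma^+\enspace.
\]
We can also compute a formula for $L_J$. Take a grammar without empty rules
for $J\mk$. Replace each terminal $e$ by $\rel{e}{\Sigma'}$ and concatenation
by chop, and solve the resulting equations by nested least fixed points. The
formula obtained denotes $J\mk\Sigma'$. Chop it with
$\Theta\equiv\mu Y.(\rel{\Sigma}{\Sigma}\lor\rel{\Sigma}{\Sigma}\chop Y)$ to
get the second part of $L_J$. The first part is obtained likewise, using
$\Psi_L$.

If $J=\Omega^*$, then $L_J=\Omega^*\mk\Sigma\Sigma^+$. This regular language
has an unambiguous grammar and the unambiguous formula
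$\mu X.(\rel{\Omega}{\Sigma'}\chop X\lor\rel{\mk}{\Sigma}\chop\Theta)$. If
some $w\in\Omega^*$ is not in $J$, then $\{z\mid w\mk z\in L_J\}=L$. By
Lemma~\ref{lem:systems} and Theorems~\ref{th:okhotin} and~\ref{th:main},
$L_J$ then has neither. Whether $J=\Omega^*$ is undecidable.\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Gurov and H\"ahnle \cite{GH24} introduce the trace logic and relate it to
recursive programs. Heidler and H\"ahnle \cite{HH25} contribute the
counterexample to \texttt{CH-$\land$R} and the use of grammars to rewrite
fixed point formulas. Their counterexample concerns a particular chop. It does
not address the existence of an equivalent unambiguous formula.

Okhotin \cite{Okh07,Okh08} defines ambiguity for Boolean grammars and leaves
the existence of inherently ambiguous languages open. Je\.z and Okhotin
\cite{JO13} show that unambiguous conjunctive grammars generate non-regular
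languages over one letter, so the usual context-free iteration arguments fail
for them. Makarov \cite{Mak22} discusses the shortage of lower-bound methods
for conjunctive grammars. Abboud, Backurs and Vassilevska Williams
\cite{ABV18} reduce clique detection to context-free recognition. Combined
with the quadratic parser of \cite{Okh08}, this gives \emph{conditional}
evidence for inherent ambiguity.

The closest unconditional result we know is due to Terrier \cite{Ter95}. She
exhibits a concatenation of two linear context-free languages that no
real-time one-way cellular automaton recognizes. These automata are equivalent
to linear conjunctive grammars (see \cite{Okh13}), whose cuts lie at bounded
distance from an end of the word. The idea of studying many extensions of a
common middle word is hers. Theorem~\ref{th:grammars} allows cuts at
arbitrary positions and any subpolynomial number of them.

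Our proof draws on several ideas from complexity theory.
Lemma~\ref{lem:overlap} goes back to Yannakakis \cite{Yan91} and Karchmer et
al.\ \cite{KNSW94}. Lemma~\ref{lem:entropy} concerns the exists-equal problem
studied by Sa\u{g}lam and Tardos \cite{ST13}. Its proof combines a
product-distribution argument in the spirit of Babai, Frankl and Simon
\cite{BFS86} with the chain-rule method of information complexity
\cite{BJKS04}. Discarding a rarely used class of distances is reminiscent of
Valiant's depth reduction \cite{Val77}, and of the accounting by scales in
P\u{a}tra\c{s}cu and Demaine \cite{PD06}. Mengel and Vinall-Smeeth
\cite{MV24} use communication complexity to bound the \emph{size} of
unambiguous context-free grammars. Their grammars have no conjunction.

\section{Conclusion}
\label{sec:concl}

A single ambiguous chop can express a property that no combination of
unambiguous chops, Boolean connectives and recursion in our logic expresses.
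Consequently, \texttt{CH-$\land$R} cannot be repaired in general by first
translating specifications into equivalent unambiguous formulas. For
conjunctive and Boolean grammars, the same argument settles the inherent
ambiguity problem with a context-free example.

The result concerns equivalence over the original states. It does not exclude
calculi that record chop points in auxiliary variables, or that use
Proposition~\ref{prop:dist} only where a particular proof needs it. Also, our
exponent decreases with the number of chops in the competing formula. It
remains open whether one positive exponent works for all formulas defining
$L$, and whether some context-free language requires ambiguity $n^{1-o(1)}$.

\appendix

\section{Proof of Lemma~\ref{lem:systems} (Construction of Chop Systems)}
\label{app:systems}

\subsection{Formulas}

Let $\mathcal F$ consist of the sets $\sem{\Psi}\cap\Sigma^+$ for
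$\Psi\in\cl(\Phi)$. Let $\Pi$ consist of the pairs of these sets that
correspond to the operands of the chops in $\cl(\Phi)$.

Fixed points need not be guarded, so we argue with finite derivations of
judgments $\sigma:\Psi$, for closed $\Psi$. The axioms are the true judgments
whose formula is a predicate, a relation or a negation. A conjunction is
derived from both operands, and a disjunction from either operand. A chop is
derived from judgments for a prefix and a suffix that share one position. A
fixed point is derived from its unfolding.

Let $\mathit{Der}(\Psi)$ be the set of traces for which $\Psi$ is derivable.
Then $\mathit{Der}(\Psi)=\sem{\Psi}$. The rules are sound, which gives one
inclusion. For the other, use structural induction on a possibly open formula
$\Psi$ to prove the following: for every substitution $\theta$ of closed
formulas for its free variables, the denotation of $\Psi$ under
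$X\mapsto\mathit{Der}(\theta X)$ is contained in $\mathit{Der}(\Psi\theta)$.
All cases except fixed points are immediate. For $\Psi=\mu X.\Psi'$, apply
the hypothesis to $\Psi'$ with $\theta$ extended by $X\mapsto\Psi\theta$. By
the unfolding rule, $\mathit{Der}(\Psi\theta)$ is a prefixed point, so it
contains the least one.

Call two words over $\Sigma$ of length at least $3$ \emph{similar} if they
have the same first letter, last letter and active pairs. We show that, for
similar $z,z'$ and $\Psi\in\cl(\Phi)$, $z\in\sem{\Psi}$ implies
$z'\in\sem{\Psi}$. The main induction is on the nesting depth of negations in
$\Psi$, and the side induction is on a derivation of $z:\Psi$. Unfolding
does not increase the nesting depth, because negated formulas are closed.

A predicate depends only on the first letter, and a relation does not hold
of $z$. For a negation, use the main induction hypothesis with $z$ and $z'$
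exchanged. Conjunction, disjunction and unfolding follow from the side
induction hypothesis.

It remains to consider $\Psi_1\chop\Psi_2$. If the derivation uses an inner
chop point, the corresponding pair is active in $z$, and hence in $z'$. If it
uses the first position, its premises are $z_1:\Psi_1$ and $z:\Psi_2$, where
$z_1$ is the common first letter. The side induction hypothesis gives
$z'\in\sem{\Psi_2}$, so $z'\in\sem{\Psi_1\chop\Psi_2}$. The last position is
symmetric.

Thus similar words have the same type. The ambiguity bound holds by
construction.\qed

\subsection{Grammars}

Let $\Sigma$ be the alphabet of $G$. Let $\mathcal F$ consist of $\Sigma^2$
and of the sets $L_A$ and $\Sigma L_A$ for all nonterminals $A$. Let $\Pi$
consist of all pairs $(\Sigma^2,L_A)$, and of the pairs $(L_B,\Sigma L_C)$
for which $BC$ occurs in a rule.

Let $z=z_1\cdots z_n$ with $n\geq3$. Then $z\notin\Sigma^2$, and
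$z\in\Sigma L_A$ iff $(\Sigma^2,L_A)$ is active. Moreover, $z\in L_BL_C$ iff
either $(L_B,\Sigma L_C)$ is active, or $z_1\in L_B$ and $z\in\Sigma L_C$.
The rules of $G$ then determine membership in every $L_A$.

A pair $(\Sigma^2,L_A)$ has at most one chop point. Distinct inner chop points
of $(L_B,\Sigma L_C)$ give distinct factorizations according to $L_BL_C$.
This proves the ambiguity bound.\qed

\subsection{Quotients}

By iteration, it suffices to treat a single letter $w=e$. For
$U\in\mathcal F$, let $U^e$ be the set of nonempty words $z$ with $ez\in U$.
Add all sets $U^e$ to $\mathcal F$, and add $(U^e,V)$ to $\Pi$ for each
original pair $(U,V)$.

Let $z=z_1\cdots z_n$ with $n\geq3$. An original pair $(U,V)$ is active in
$ez$ iff either $(U^e,V)$ is active in $z$, or $ez_1\in U$ and $z\in V$. So
the end letters and active pairs of $z$ determine first the original type of
$z$, and then the original type of $ez$. Together these give the new type of
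$z$. Distinct inner chop points of $(U^e,V)$ in $z$ give distinct inner chop
points of $(U,V)$ in $ez$, which proves the ambiguity bound.\qed

\section{Proofs of the Rectangle Lemmas}
\label{app:rect}

\subsection{Proof of Lemma~\ref{lem:overlap} (Bounded Overlap)}

We use the following theorem of Yannakakis \cite{Yan91}. If a set
$E'\subseteq\mathcal X\times\mathcal Y$ is a disjoint union of at most $M$
rectangles, where $M\geq2$, then membership in $E'$ has deterministic
communication complexity $O(\log^2M)$. Hence, for an absolute constant
$\gamma$, the product has a partition into at most $\exp(\gamma\ln^2M)$
rectangles, each contained in $E'$ or disjoint from it.

We prove the lemma with this $\gamma$ by induction on $a$. If $a=0$, then $E$
is empty. For $a\geq1$, let $E'$ be the set of points covered exactly $a$
times. It is the union of the intersections of $a$ distinct members of the
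family. There are at most $n^a$ such intersections. They are rectangles, and
they are disjoint because no point is covered $a+1$ times.

Apply the theorem to $E'$ to obtain at most $\exp(\gamma a^2\ln^2n)$ parts.
Those contained in $E'$ are contained in $E$. On every other part, the
restricted family covers each point at most $a-1$ times, and we subdivide the
part by the induction hypothesis. The bound follows from
$a^2+(a-1)^3\leq a^3$.\qed

\subsection{Proof of Lemma~\ref{lem:entropy} (Residual Entropy)}

\paragraph{One Instance.}
Let $\alpha,\beta$ be independent random vectors in $Q^q$, with arbitrary
distributions. Let $p$ be the probability that they agree in some coordinate,
and put $\eta=2q\ln q-H(\alpha)-H(\beta)$. We first prove
\begin{equation}
\label{eq:single}
h(p)\geq1-p-\sqrt{\eta/q}\enspace.
\end{equation}

For a distribution $\lambda$ on $Q$, let
$\tau(\lambda)=1-\sum_{s}\min(\lambda(s),1/q)$ be its total variation
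distance from the uniform distribution. For reals $0\leq u,v\leq1$ we have
$uv\geq u+v-1$. Apply this to $u=\min(q\lambda(s),1)$ and
$v=\min(q\lambda'(s),1)$, and sum over $s$. For any two distributions, this
gives
\begin{equation}
\label{eq:collision}
\sum_{s\in Q}\lambda(s)\lambda'(s)\geq
\frac{1-\tau(\lambda)-\tau(\lambda')}{q}\enspace.
\end{equation}

Let $\lambda_k$ be the conditional distribution of $\alpha_k$ given
$\alpha_1,\dots,\alpha_{k-1}$, and define $\lambda'_k$ likewise for $\beta$.
Given both prefixes, $\alpha_k$ and $\beta_k$ are independent with these
distributions. Let $E_k$ be the event that the vectors differ in every
coordinate before $k$. It is determined by the prefixes, and
$\Pr[E_k]\geq1-p$. Splitting according to the first agreement and using
\eqref{eq:collision}, we obtain
\[
p=\sum_{k=1}^q\Pr[E_k\text{ and }\alpha_k=\beta_k]
\geq1-p-\frac1q\sum_{k=1}^q
\mathbb E\bigl[\tau(\lambda_k)+\tau(\lambda'_k)\bigr]\enspace.
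\]

Pinsker's inequality says that
$\tau(\lambda)\leq\sqrt{(\ln q-H(\lambda))/2}$. By the chain rule, the $2q$
numbers $\mathbb E[\ln q-H(\lambda_k)]$ and
$\mathbb E[\ln q-H(\lambda'_k)]$ sum to $\eta$. By concavity of the square
root, the last sum in the display is therefore at most
$\sqrt{2q\cdot\eta/2}=\sqrt{q\eta}$. It follows that
$\min(p,1-p)\geq1-p-\sqrt{\eta/q}$. Concavity of $h$ gives
$h(p)\geq(2\ln2)\min(p,1-p)\geq\min(p,1-p)$, which proves \eqref{eq:single}.

\paragraph{Many Instances.}
Let $G_\nu=(\rho,A_1,B_1,\dots,A_{\nu-1},B_{\nu-1})$. Each event $G_\nu=g$ is
a rectangle in $\mathcal X\times\mathcal Y$. So $A_\nu$ and $B_\nu$ remain
independent when conditioned on it. Let $p_\nu$ and $\eta_\nu$ be the
quantities $p$ and $\eta$ for their conditional distributions, regarded as
functions of $G_\nu$. Then
\[
\mathbb E[1-p_\nu]=\Pr[F_\nu=0]=(1-1/q)^q\geq\tfrac14\enspace.
\]
The tuple of all $A_\nu$ and $B_\nu$ is uniform, with entropy $2Nq\ln q$. By
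the chain rule,
\[
\sum_{\nu=1}^N\mathbb E[\eta_\nu]
=2Nq\ln q-H(A_1,B_1,\dots,A_N,B_N\mid\rho)\leq H(\rho)\leq N\kappa\enspace.
\]
Finally, $G_\nu$ determines $\rho$ and $F_1,\dots,F_{\nu-1}$. Using the chain
rule, then \eqref{eq:single}, and then concavity of the square root, we
conclude
\begin{align*}
H(F_1,\dots,F_N\mid\rho)
&\geq\sum_{\nu=1}^NH(F_\nu\mid G_\nu)=\sum_{\nu=1}^N\mathbb E[h(p_\nu)]\\
&\geq\frac N4-\sum_{\nu=1}^N\mathbb E\sqrt{\eta_\nu/q}
\ \geq\ N\Bigl(\tfrac14-\sqrt{\kappa/q}\Bigr)\enspace.
\end{align*}
This is the bound stated in the lemma.\qed

\end{document}
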